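\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\HH}{\mathcal H}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\newcommand{\RPP}{\left]0,+\infty\right[}

\title[A direct proof for forward-partial inverse-half-forward splitting]
{A direct convergence proof for the forward-partial inverse-half-forward
splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
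\subjclass[2010]{47H05, 47J25, 65K15, 90C25.}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Brice\~no-Arias, Chen, Rold\'an,
and Tang on the weak convergence of the forward-partial
inverse-half-forward algorithm, with the same hypotheses, step-sizes, and
conclusions. The proof rests on one inequality. Tested at a solution, it
gives Fej\'er monotonicity and the step-size bound. Tested at a
forward-backward step from a weak cluster point, it shows that this point
is a solution. We use no partial inverse, no convergence theorem for
another algorithm, and no theorem on the maximality of a sum. The only
results quoted are Minty's theorem and Opial's lemma.
\par\bigskip
\noindent\textbf{Keywords.} {\it Monotone inclusions, splitting
algorithms, Fej\'er monotonicity, weak convergence.}
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the convergence of a splitting method for the inclusion
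below, in which $N_V$ stands for the normal cone operator of $V$.

\begin{pro}\label{prob:main}
The data are a closed vector subspace $V$ of a real Hilbert space $\HH$,
constants $L,\beta\in\RPP$, and three operators: $A\colon\HH\to2^{\HH}$ is
maximally monotone, $B\colon\HH\to\HH$ is monotone and $L$-Lipschitzian,
and $C\colon\HH\to\HH$ is $\beta$-cocoercive. One seeks a point of
\begin{equation}
Z=\{x\in\HH\mid 0\in Ax+Bx+Cx+N_Vx\},
\end{equation}
and this set is assumed to be nonempty.
\end{pro}

For $V=\HH$, the problem is solved by the forward-backward-half forward
method (FBHF) of Brice\~no-Arias and Davis \cite{BD}, which extends
Tseng's splitting \cite{Tseng}. For an arbitrary subspace, Spingarn
\cite{Spingarn} treated the case $B=C=0$ by introducing the partial
inverse, and Brice\~no-Arias treated the cases $B=0$ \cite{BAopt} and
$C=0$ \cite{BAjota}. Brice\~no-Arias, Chen, Rold\'an, and Tang unified
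these methods in the forward-partial inverse-half-forward algorithm and
proved its weak convergence \cite[Theorem~3.2]{BCRT}. Further methods for
Problem~\ref{prob:main} based on partial inverses are given in
\cite{Roldan}.

The proof in \cite{BCRT} has two layers. The first identifies the
algorithm with FBHF applied to the partial inverse of a multiple of $A$
and two projected operators. It imports from \cite{BAopt,BAjota} the
properties of these three operators, a resolvent formula, and a
description of the zeros of their sum. The second layer is the convergence
theorem for FBHF \cite[Proposition~2.1 and Theorem~2.3]{BD}. There, a
descent estimate is optimized over an auxiliary parameter, and cluster
points are identified through the maximal monotonicity of a sum and the
weak-strong closedness of its graph.

More general theories are available for the second layer. Giselsson
\cite{Giselsson} obtains FBHF as a short-step version of a projection
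method built on nonlinear resolvents; see \cite{Combettes} for a broad
account of this geometric viewpoint. The hybrid proximal extragradient
framework of Solodov and Svaiter \cite{SS}, which is based on enlargements
of maximally monotone operators, has been applied to steps of FBHF type
\cite{AG} and to partial inverses \cite{BSS,LA}. To reach the theorem of
\cite{BCRT} along these lines one still needs the first layer and the
maximality of a sum, in addition to the convergence theorem of the
framework.

Here we replace both layers by one argument in the original variables. Two
observations make it short. First, the orthogonality of $V$ and $V^\perp$
does all the work of the partial inverse: it cancels the cross terms in
the descent estimate, and it removes the only product of two weakly
convergent sequences from the passage to the limit. Second, to recognize a
cluster point as a solution it is enough to compare it with a single point
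of the graph of $A$, so no sum theorem is required. The elementary
estimates that we combine are known, and their sources are given in
Remark~\ref{rem:credit}.

Section~\ref{sec:notation} fixes the notation and states the two classical
facts that we use. Section~\ref{sec:main} contains the algorithm, the
theorem and its proof, and an example showing that the step-size bound
cannot be improved.

\section{Notations and Preliminaries}\label{sec:notation}

We write $\scal{\cdot}{\cdot}$ for the scalar product of $\HH$, $\to$ and
$\weak$ for strong and weak convergence, and $P_V$ and $P_{V^\perp}$ for
the orthogonal projections onto $V$ and $V^\perp$. The set $N_Vx$ equals
$V^\perp$ if $x\in V$ and is empty otherwise. An operator
$M\colon\HH\to2^{\HH}$ with graph $\gra M=\{(u,v)\mid v\in Mu\}$ is
monotone if $\scal{u-u'}{v-v'}\ge0$ for all $(u,v),(u',v')\in\gra M$. It
is maximally monotone if, in addition, it has no proper monotone
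extension. The $\beta$-cocoercivity of $C$ means that
\begin{equation}
(\forall x,x'\in\HH)\quad\scal{x-x'}{Cx-Cx'}\ge\beta\|Cx-Cx'\|^2,
\end{equation}
so $C$ is $\beta^{-1}$-Lipschitzian by the Cauchy--Schwarz inequality.
Expanding the squares shows that, for all $r,u,x,x'\in\HH$,
\begin{equation}\label{e:four}
2\scal{r-u}{x-x'}=\|x-u\|^2-\|x'-u\|^2+\|x'-r\|^2-\|x-r\|^2.
\end{equation}

\begin{lem}[Minty; see {\cite[Theorem~21.1]{BC}}]\label{l:minty}
If $M\colon\HH\to2^{\HH}$ is maximally monotone, $t>0$, and $z\in\HH$,
then exactly one pair $(u,w)\in\gra M$ satisfies $u+tw=z$. One writes
$u=J_{tM}z$.
\end{lem}

\begin{lem}[Opial; see {\cite[Lemma~2.47]{BC}}]\label{l:opial}
Let $(z_n)_{n\in\N}$ be a sequence in a real Hilbert space and let $S$ be
a nonempty subset of that space. Suppose that $(\|z_n-z\|)_{n\in\N}$
converges for every $z\in S$ and that every weak sequential cluster point
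of $(z_n)_{n\in\N}$ lies in $S$. Then $(z_n)_{n\in\N}$ converges weakly to
a point of $S$.
\end{lem}

\section{Main result}\label{sec:main}

We first recall the method.

\begin{algo}[{\cite[Algorithm~3.1]{BCRT}}]\label{algo:1}
Given $(x_0,y_0)\in V\times V^\perp$, $\gamma>0$, and strictly positive
numbers $(\lambda_n)_{n\in\N}$, iterate
\begin{equation}\label{e:algo}
\left\lfloor
\begin{aligned}
&\text{for }n=0,1,\ldots\\
&\text{find }(p_n,q_n)\in\HH^2\text{ with }\;
 p_n+\gamma q_n=x_n+\gamma y_n-\lambda_n\gamma P_V(B+C)x_n\\
&\qquad\text{and }\;\frac{P_Vq_n}{\lambda_n}+P_{V^\perp}q_n\in
 A\Big(P_Vp_n+\frac{P_{V^\perp}p_n}{\lambda_n}\Big),\\
&x_{n+1}=P_Vp_n+\lambda_n\gamma P_V(Bx_n-BP_Vp_n),\\
&y_{n+1}=P_{V^\perp}q_n.
\end{aligned}
\right.
\end{equation}
\end{algo}

The pair $(p_n,q_n)$ exists and is unique. Indeed,
$(p,q)\mapsto(P_Vp+P_{V^\perp}p/\lambda_n,\;P_Vq/\lambda_n+P_{V^\perp}q)$
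is a linear bijection of $\HH^2$ which divides the scalar product of the
two components by $\lambda_n$. Thus this map and its inverse preserve
monotone graphs, the preimage of $\gra A$ is a maximally monotone graph,
and Lemma~\ref{l:minty} applies to it.

\begin{teo}[{\cite[Theorem~3.2]{BCRT}}]\label{teo:main}
With the data of Problem~\ref{prob:main}, define
\begin{equation}\label{e:chi}
\chi=\frac{4\beta}{1+\sqrt{1+16\beta^2L^2}}.
\end{equation}
Run Algorithm~\ref{algo:1} with any $\gamma>0$ and with
$\varepsilon\le\lambda_n\le\chi/\gamma-\varepsilon$ for all $n\in\N$,
where $0<\varepsilon<\chi/(2\gamma)$. Then $(x_n,y_n)\in V\times V^\perp$
for all $n\in\N$, and $x_n\weak\overline x$ and $y_n\weak\overline y$ for
some $\overline x\in Z$ and some
$\overline y\in V^\perp\cap(A\overline x+P_V(B+C)\overline x)$.
\end{teo}

All we need to know about $\chi$ is that it is the zero of the strictly
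decreasing function
\begin{equation}\label{e:phi}
\varphi(\lambda)=1-\frac{\lambda}{2\beta}-L^2\lambda^2,\qquad\lambda\ge0.
\end{equation}
In particular, $0<\chi<\min\{2\beta,1/L\}$.

\begin{proof}[Proof of Theorem~\ref{teo:main}]
Multiplying $A$, $B$, $C$, $y_n$, and $q_n$ by $\gamma$ leaves $Z$
unchanged, replaces $(L,\beta,\chi)$ by
$(\gamma L,\beta/\gamma,\chi/\gamma)$, and gives \eqref{e:algo} with
$\gamma=1$. We therefore assume that $\gamma=1$. The last two lines of
\eqref{e:algo} show that $(x_n,y_n)\in V\times V^\perp$. Set
\[
P=P_V,\qquad F=P\circ(B+C)\circ P,\qquad
S=(V\times V^\perp)\cap\gra(A+F).
\]
For $x\in V$ we have $(B+C)x-Fx\in V^\perp=N_Vx$. Hence $x\in Z$ if and
only if $(x,y)\in S$ for some $y$. So $S\ne\varnothing$, and we must show
that $(x_n,y_n)$ converges weakly to a point of $S$.

\smallskip
\emph{Step 1: the inequality.}
Put $r_n=Pp_n$. Projecting the first equation of \eqref{e:algo} onto
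$V^\perp$ and onto $V$, and using the formulas for $y_{n+1}$ and
$x_{n+1}$, we get
\[
P_{V^\perp}p_n=y_n-y_{n+1},\qquad
Pq_n=x_n-x_{n+1}-\lambda_nP(Br_n+Cx_n).
\]
The inclusion in \eqref{e:algo} therefore reads
$b_n-P(Br_n+Cx_n)\in Aa_n$, where
\begin{equation}\label{e:ab}
a_n=r_n+\frac{y_n-y_{n+1}}{\lambda_n},\qquad
b_n=\frac{x_n-x_{n+1}}{\lambda_n}+y_{n+1}.
\end{equation}
In both sums the first term is in $V$ and the second is in $V^\perp$. Take
any $(u,v)\in\gra(A+F)$, so that $v-Fu\in Au$, and put $c=Cx_n-CPu$. The
monotonicity of $A$, the monotonicity of $B$, and the cocoercivity of $C$
give in turn
\begin{equation}\label{e:key}
\begin{aligned}
\scal{a_n-u}{b_n-v}
&\ge\scal{r_n-Pu}{Br_n-BPu+c}\\
&\ge\scal{x_n-Pu}{c}-\scal{x_n-r_n}{c}\\
&\ge\beta\|c\|^2-\|x_n-r_n\|\,\|c\|
 \;\ge\;-\frac{1}{4\beta}\|x_n-r_n\|^2.
\end{aligned}
\end{equation}

\smallskip
\emph{Step 2: testing at a solution.}
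Let $(u,v)\in S$ and set $E_n=\|x_n-u\|^2+\|y_n-v\|^2$. Since $u\in V$ and
$v\in V^\perp$, orthogonality and \eqref{e:four} yield
\begin{align*}
2\lambda_n\scal{a_n-u}{b_n-v}
&=2\scal{r_n-u}{x_n-x_{n+1}}+2\scal{y_{n+1}-v}{y_n-y_{n+1}}\\
&=E_n-E_{n+1}+\|x_{n+1}-r_n\|^2-\|x_n-r_n\|^2-\|y_n-y_{n+1}\|^2.
\end{align*}
By \eqref{e:algo}, $\|x_{n+1}-r_n\|\le\lambda_nL\|x_n-r_n\|$. Hence
\eqref{e:key} gives
\begin{equation}\label{e:fejer}
E_n-E_{n+1}\ge\varphi(\lambda_n)\|x_n-r_n\|^2+\|y_n-y_{n+1}\|^2,
\end{equation}
where $\varphi(\lambda_n)\ge\varphi(\chi-\varepsilon)>0$. Thus
$(E_n)_{n\in\N}$ converges, $(x_n,y_n)_{n\in\N}$ is bounded,
$x_n-r_n\to0$, and $y_n-y_{n+1}\to0$. Then also $x_{n+1}-r_n\to0$ and,
because $\lambda_n\ge\varepsilon$, \eqref{e:ab} implies that
\begin{equation}\label{e:close}
a_n-x_n\to0\qquad\text{and}\qquad b_n-y_n\to0.
\end{equation}

\smallskip
\emph{Step 3: testing at a forward-backward step.}
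Suppose that $(x_n,y_n)\weak(\overline x,\overline y)$ along a
subsequence. Then $(\overline x,\overline y)\in V\times V^\perp$, so
$\scal{x_n}{y_n}=0=\scal{\overline x}{\overline y}$. For fixed $(u,v)$ it
follows that $\scal{x_n-u}{y_n-v}\to\scal{\overline x-u}{\overline y-v}$
along the subsequence. By \eqref{e:close} and boundedness,
$\scal{a_n-u}{b_n-v}$ has the same limit, and \eqref{e:key} becomes
\begin{equation}\label{e:limit}
(\forall(u,v)\in\gra(A+F))\quad\scal{\overline x-u}{\overline y-v}\ge0.
\end{equation}
The operator $F$ is Lipschitzian with constant $\ell=L+1/\beta$. Fix
$t\in\left]0,1/\ell\right[$. By Lemma~\ref{l:minty}, there is
$(u,w)\in\gra A$ with $u+tw=\overline x+t(\overline y-F\overline x)$. For
$v=w+Fu$ we have $(u,v)\in\gra(A+F)$ and
\begin{equation}\label{e:test}
\overline y-v=F\overline x-Fu-\frac{\overline x-u}{t}.
\end{equation}
Substituting in \eqref{e:limit} gives $0\le(\ell-1/t)\|\overline x-u\|^2$.
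Hence $u=\overline x$, and then $v=\overline y$ by \eqref{e:test}.
Therefore $(\overline x,\overline y)\in S$, and Lemma~\ref{l:opial},
applied in $\HH\times\HH$, finishes the proof.
\end{proof}

The applications in \cite[Section~4]{BCRT} rely on the following explicit
form of the method.

\begin{cor}[{\cite[Corollary~3.3]{BCRT}}]\label{cor:explicit}
If $0<\gamma<\chi$ and $(x_0,y_0)\in V\times V^\perp$, then the
conclusions of Theorem~\ref{teo:main} hold for the iteration
\begin{equation}\label{e:explicit}
\left\lfloor
\begin{aligned}
&\text{for }n=0,1,\ldots\\
&p_n=J_{\gamma A}\big(x_n+\gamma y_n-\gamma P_V(B+C)x_n\big)\\
&r_n=P_Vp_n\\
&x_{n+1}=r_n+\gamma P_V(Bx_n-Br_n)\\
&y_{n+1}=y_n-(p_n-r_n)/\gamma.
\end{aligned}
\right.
\end{equation}
\end{cor}

\begin{proof}
Since $1<\chi/\gamma$, the choice $\lambda_n\equiv1$ is admissible for
small $\varepsilon$. The inclusion in \eqref{e:algo} is then
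$q_n\in Ap_n$, which gives the formula for $p_n$. Projecting the first
equation of \eqref{e:algo} onto $V^\perp$ gives the formula for $y_{n+1}$.
\end{proof}

The estimates above lose nothing in the step-size, whatever the values of
$\beta$ and $L$.

\begin{ejem}
Regard $\HH=V=\mathbb C$ as a real Hilbert space and put $s=\chi L$, so
that $\chi/\beta=2(1-s^2)$ by \eqref{e:phi}. Let
\[
Ax=Bx=iLx,\qquad Cx=\frac{x}{\beta(1-is)}.
\]
Then $\scal{x}{Cx}=\beta|Cx|^2$, the hypotheses of Problem~\ref{prob:main}
hold, and $Z=\{0\}$. With $\gamma=\chi$, \eqref{e:explicit} gives
\[
r_n=\frac{(1-is)^2-2(1-s^2)}{1+s^2}\,x_n=\frac{s-i}{s+i}\,x_n,
\qquad x_{n+1}=r_n+is(x_n-r_n)=-x_n.
\]
So the iterates do not converge if $x_0\ne0$. The same pair $(A,B)$ is
used in \cite{Shehu} to show that the step-size bound of the
forward-reflected-backward method is sharp.
\end{ejem}

\begin{rem}\label{rem:credit}
We record what is borrowed and what has been removed.
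\begin{enumerate}
\item The treatment of $C$ in \eqref{e:key} is the known three-point
estimate for cocoercive operators; see \cite{Svaiter14} and
\cite[proof of Theorem~1]{Giselsson}. The use of \eqref{e:four} in Step~2
follows \cite{SS,Tseng}. Together they produce the polynomial
\eqref{e:phi}, and hence $\chi$, without the optimization carried out in
\cite[Proposition~2.1]{BD}.

\item The quantity $E_n$ is the one that decreases in
\cite{BCRT,Spingarn}, written here without the change of variables.
Svaiter \cite{Svaiter18} likewise works directly with primal-dual pairs
for the Douglas--Rachford method, quoting a theorem of Bauschke
\cite{Bauschke} for the weak limits. The use of orthogonality to obtain
\eqref{e:limit} is in the spirit of that theorem and of \cite{Spingarn}.

\item The end of Step~3 adapts the usual proof of the converse of Minty's
theorem. It takes the place of the maximal monotonicity of $A+F$, a
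classical fact \cite[Lemme~2.4]{Brezis}, \cite[Corollary~25.5]{BC}. The
convergence proofs in \cite[Theorem~2.3]{BD} and
\cite[Proposition~6]{Giselsson} both invoke the maximality of a sum. Thus,
even for $V=\HH$, where $y_n=0$, $a_n=r_n$, and \eqref{e:algo} is FBHF,
the present argument has fewer prerequisites than those proofs.
\end{enumerate}
\end{rem}

\end{document}
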